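# The Query Complexity of Sampling Beyond Lipschitz Gradient Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inexact Proximal Langevin Algorithm (IPLA) of Benko, Chlebicka, Endal and Miasojedow samples from convex potentials that are strongly convex in the tails and have growth $q+1$. Its guarantee is $d^{(q+1)/2}\mathcal O(\varepsilon^{-2})$ iterations. We show how far any algorithm can improve on this. For every $q>1$, sampling takes $\Omega(d^{\min\{(q-1)/4,\;q/(q+1)\}})$ queries, even with a known minimizer and exact proximal steps of the size used by IPLA. Conversely, we reach Kullback–Leibler error $\varepsilon$ from a cold start with $\mathcal O(d^{q/(q+1)}\log^4(2d/\varepsilon))$ expected first-order queries. The optimal dimension exponent is therefore $q/(q+1)$ for all $q\ge 2+\sqrt5$. If only the growth of the potential is restricted, it is $q/(q+1)$ for all $q\ge1$.

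## 1 Introduction

Sampling from a density known up to a constant is a basic task in Bayesian statistics and statistical physics. We are given access to a convex potential $V:\mathbb R^d\to\mathbb R$ and want a random point whose law is close to
$$\mu^*(x)\propto \exp(-V(x)).$$
Most guarantees assume that $\nabla V$ is Lipschitz, which excludes even quartic potentials. Brosse et al. (2019) removed this assumption by taming the gradient. Benko et al. (2024) use an inexact proximal step instead, and allow the curvature of $V$ to grow like $1+|x|^{q-1}$. Their bound for IPLA is $d^{(q+1)/2}\mathcal O(\varepsilon^{-2})$ iterations from a warm start. It suggests that each additional degree of growth costs a factor $\sqrt d$.

For $q=1$ it is now known that no power of $d$ is necessary. OpenAI (2026) samples well-conditioned targets with $d^{o(1)}$ queries, and Guo et al. (2026) obtain $\kappa(\kappa d)^{o(1)}$ for condition number $\kappa$. Chen et al. (2026) and Yuan et al. (2026) obtain $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ from a warm start. For $q>1$, truncation gives $\kappa\approx d^{(q-1)/2}$ (Remark 5.7), so all these exponents still grow linearly in $q$. General-purpose samplers based on function values, such as that of Kook and Vempala (2025), have bounds of order $d^2$ or more.

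The lower bound of Chewi et al. (2023), of order $\min\{\sqrt\kappa,d\}$ up to logarithms, uses ill-conditioned Gaussians. These are not in the class of Benko et al., whose members have bounded curvature near the minimizer. We know of no earlier lower bound for this class that is polynomial in $d$.

## 2 Our Contribution

Put
$$\theta(q):=\min\Big\{\frac{q-1}{4},\ \frac{q}{q+1}\Big\}.$$
Theorem 5.5 shows that every randomized algorithm needs $\Omega(d^{\theta(q)})$ queries. Thus any super-quadratic power of growth makes a polynomial dependence on $d$ unavoidable, and quartic growth costs at least $\sqrt d$.

Theorem 5.4 shows that $\widetilde{\mathcal O}(d^{q/(q+1)})$ queries suffice. The cost is therefore sublinear in $d$ for every $q$. The two bounds match when $q\ge2+\sqrt5\approx4.24$. For $1<q<2+\sqrt5$ we do not close the gap.

| Exponent of $d$ | $q=3$ | $q=5$ | $q=9$ | $q\to\infty$ |
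|---|---|---|---|---|
| IPLA, warm start (Benko et al.) | $2$ | $3$ | $5$ | $\infty$ |
| Guo et al., after truncation | $1$ | $2$ | $4$ | $\infty$ |
| Upper bound, Theorem 5.4 | $3/4$ | $5/6$ | $9/10$ | $1$ |
| Lower bound, Theorem 5.5 | $1/2$ | $5/6$ | $9/10$ | $1$ |

The lower bound hides a stiff function in the shell $|x|\asymp\sqrt d$, where large curvature is allowed and where entropy places the mass. The stiff function is a smoothed maximum with unknown signs, in the tradition of Nemirovski and Yudin (1983), Guzmán and Nemirovski (2015) and Braun et al. (2017). Near-ties are controlled by exponential shifts, as in Miller et al. (2013). The new point is an embedding that preserves convexity, the known minimizer and the curvature bound.

The upper bound combines the epigraph lifting of Kook and Vempala (2025) with a discrete form of the forward event-chain rule of Michel et al. (2020). An epigraph sampler with bisection in time, analysed from a warm start, appears in Liu et al. (2026). The idea of deriving entropy decay from the second time derivative of $W_2^2$ comes from work on smooth dynamics by Lu (2026) and Mitra et al. (2026); see also Lu and Luo (2026). We prove a discrete version that needs no smoothness, and we bound the number of collisions from a cold start through the growth of $V$.

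## 3 Description of our setting

We write $\operatorname{KL}$, $\operatorname{TV}$ and $W_2$ for relative entropy, total variation and Wasserstein distance, and $\mathsf H$ for differential entropy. All potentials are convex and $C^1$, with $V(0)=\min V=0$. They are also strongly convex in the tails: for some $\lambda_V>0$ and $R_V\ge0$,
$$V(x)\ge V(y)+\nabla V(y)\cdot(x-y)+\tfrac{\lambda_V}{2}|x-y|^2\qquad\text{whenever }|y|>R_V.\tag{1}$$
For $q\ge1$ we consider two regimes.

**(V)** For all $x,y$,
$$V(y)\le V(x)+\nabla V(x)\cdot(y-x)+C_V(1+|x|^{q-1}+|y|^{q-1})|y-x|^2.$$

**(G)** For all $x$, $\ V(x)\le A_V(1+|x|^{q+1})$.

Let $\operatorname{prox}_V^\tau(x)=\arg\min_y\{V(y)+|y-x|^2/(2\tau)\}$ and $\operatorname{prox}_V^0(x)=x$. A *query* is a pair $(x,\tau)$ with $0\le\tau\le d^{-2q/(q+1)}$. The answer is the point $y=\operatorname{prox}_V^\tau(x)$ together with $V(y)$ and $\nabla V(y)$. A query with $\tau=0$ is called *first-order*. Algorithms may be adaptive and randomized, and they know the constants of the class.

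Three comments are in order.

(i) Regime (V) is the assumption of Benko et al. It implies (G) with $A_V=3C_V$.

(ii) Their complexity bounds use $\tau=\mathcal O(d^{-(q+1)/2})$. For $q>1$ and large $d$, one iteration of IPLA is therefore one query. Larger proximal steps are outside our model.

(iii) The quantity $d^{q/(q+1)}$ is not a Lipschitz constant. The potential $\frac12|x|^2+d^{(q-1)/2}(|x|-\frac12\sqrt d)_+^2$ satisfies (V), and its gradient reaches order $d^{(q+1)/4}$ on $\{V\le d\}$.

Constants $c,C>0$ depend only on $q,\lambda_V,R_V$ and $A_V$ or $C_V$. They may change from line to line.

## 4 Epigraph Collision Algorithm

The algorithm moves a particle under gravity above the graph of $V$. When the particle hits the graph, only the normal component of its velocity is redrawn. By (G), the relevant part of the epigraph contains a ball of radius $r\approx d^{1/(q+1)}$. This limits the number of collisions to about $d/r$ per unit time, and a bounded time suffices to reduce the relative entropy by a constant factor.

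Assume (G) and fix $\varepsilon\in(0,\frac12]$. Put
$$\eta=c_0\varepsilon,\qquad D=C_0\big(d\log(2d)+\log\tfrac1\varepsilon\big),\qquad\sigma=\sqrt D.$$
We first choose $c_0$ small and then $C_0$ large. In particular, $D\ge4(d+1)$ and $e^{-D/8}\le\eta\le\frac12$.

**A Lipschitz surrogate.** Applying (1) with $y=(R_V+1)x/|x|$ gives
$$V(x)\ge\tfrac{\lambda_V}{2}(|x|-R_V-1)_+^2.\tag{2}$$
Hence $V(x)>D$ for $|x|\ge R:=R_V+2+\sqrt{2D/\lambda_V}$. Let $L=A_V(1+(3R)^{q+1})/R$ and
$$\hat V(x)=\begin{cases}\max\{V(x),L(|x|-R)\},&|x|\le2R,\\ L(|x|-R),&|x|>2R.\end{cases}$$
By convexity and (G), $V$ is $L$-Lipschitz on $B(0,2R)$. The second term of the maximum dominates near $|x|=2R$. So $\hat V$ is convex and $L$-Lipschitz. Moreover $\{\hat V\le D\}=\{V\le D\}$, and $\hat V=V$ on this set. One first-order query gives $\hat V(x)$ and a subgradient, denoted $\nabla\hat V(x)$.

**The lifted target.** Write $z=(x,t)\in\mathbb R^{d+1}$ and let $\mathbf e$ be the last unit vector. Put
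$$\phi(z)=\hat V(x)-\sigma t,\qquad K=\{z:V(x)\le\sigma t\le D\}.$$
Let $\Pi$, $\hat\Pi$ and $\Pi_K$ have densities proportional to $e^{-\sigma t}$ on $\{V(x)\le\sigma t\}$, $\{\phi\le0\}$ and $K$, respectively. The $x$-marginals of $\Pi$ and $\hat\Pi$ are $\mu^*$ and $\hat\mu\propto e^{-\hat V}$. Conditioning either measure on $\{\sigma t\le D\}$ gives $\Pi_K$.

The initial law $\varrho_0$ is uniform on $B(z_*,r)$, where
$$z_*=(0,\sigma/16),\qquad r=\min\big\{\tfrac1{32},(64A_V)^{-1/(q+1)}\big\}D^{1/(q+1)}.$$

**Collisions.** With $C_T$ from Lemma A.3, set
$$M=D/\eta^2,\quad\Gamma=M(L+\sigma),\quad T=\sqrt{8C_T},\quad n=\lceil C_0\Gamma^2D/\eta\rceil,\quad h=T/n.$$
The convex function $U=M\phi_+$ has the subgradient $g=M\mathbf 1_{\{\phi>0\}}\nabla\phi$, and $|g|\le\Gamma$.

For a vector $g$, define a Markov kernel $\mathcal K_g$ on velocities $p$. If $g=0$, keep $p$. Otherwise let $\mathbf n=g/|g|$ and $a=h|g|/2$. A *collision* occurs with probability $1-e^{-h(g\cdot p)_+}$. It replaces the component $p\cdot\mathbf n$ by $-\xi$, where $\xi$ is independent with density proportional to $e^{-s^2/2}\sinh(as)$ on $s>0$. Without a collision, keep $p$. In all cases the output is $p-J\mathbf n$ with $J\ge0$.

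> **Algorithm 1.** Draw $Z\sim\varrho_0$. Repeat the following round $\lceil4\log(D/\varepsilon)\rceil$ times, then return the $x$-part of $Z$.
>
> *Step 1.* Set $Z_0=Z$. Independently draw $P_0\sim\mathcal N(0,\mathrm{Id})$ and $N$, with $\mathbb P(N=k)=\frac{2(n-k)}{n(n-1)}$ for $1\le k<n$.
>
> *Step 2.* For $k=0,\dots,N-1$, set
> $$Z_{k+1}=Z_k+hP_k,\qquad P_{k+1}\sim\mathcal K_{g(Z_{k+1})}(P_k-h\sigma\mathbf e,\cdot).$$
>
> *Step 3.* Let $X_N$ be the $x$-part of $Z_N$. Set $Z=(X_N,(\hat V(X_N)+E)/\sigma)$ with an independent $E\sim\mathrm{Exp}(1)$. If $Z\notin K$, redraw $Z\sim\varrho_0$.

Step 2 is not executed index by index. Lemma A.4 passes exactly from one collision to the next with $\mathcal O(\log^2n)$ expected queries.

## 5 Theoretical results

We first analyse one round, continuing its trajectory up to $k=n$. Write $Z_k=(X_k,t_k)$ and
$$F_k=\sigma\mathbb Et_k-\mathsf H(Z_k)+\log\int_Ke^{-\sigma t}\,dz,\qquad I_k=\mathbb E\operatorname{KL}\big(\operatorname{Law}(P_k|Z_k)\,\big|\,\mathcal N(0,\mathrm{Id})\big).$$
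The next three propositions assume that $Z_0\sim\nu$ with $\operatorname{KL}(\nu|\Pi_K)\le D$. Then $F_0=\operatorname{KL}(\nu|\Pi_K)$ and $I_0=0$. Their constants do not depend on $c_0$ or $C_0$, and their proofs are in Appendix B.

**Proposition 5.1 (Moment and energy bounds).** For $0\le k\le n$:

(i) each of $\mathbb E|P_k|^2$, $\mathbb E|Z_k|^2$ and $|F_k|$ is at most $CD$;

(ii) $F_k+I_k\le F_0+\eta$;

(iii) $\operatorname{KL}(\operatorname{Law}X_k|\hat\mu)\le F_k+C\eta$.

**Proposition 5.2 (Main inequality).**
$$\sum_{k=1}^{n-1}\mathbb P(N=k)F_k\le\frac23F_0+\frac{2}{3T^2}W_2^2(\nu,\Pi_K)+C\eta.$$

**Proposition 5.3 (Collision bound).** The expected number of collisions up to step $n$ is at most $CD^{q/(q+1)}$.

**Theorem 5.4 (Upper bound).** Assume (G) with $q\ge1$. The output law $\mu$ of Algorithm 1 satisfies $\operatorname{KL}(\mu|\mu^*)\le\varepsilon$ and $W_2^2(\mu,\mu^*)\le C\varepsilon$. All queries are first-order, and their expected number is at most
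$$C\,d^{\frac q{q+1}}\log^4(2d/\varepsilon).$$

*Proof.* Let a round start from $\nu$, with $F_0\le D$, and end at $\nu'$. Convexity of relative entropy, Propositions 5.1(iii) and 5.2, and Lemma A.3(iii) give
$$\operatorname{KL}(\operatorname{Law}X_N|\hat\mu)\le\Big(\frac23+\frac{2C_T}{3T^2}\Big)F_0+C\eta=\frac34F_0+C\eta.$$
Step 3 is a Markov kernel. By Lemma A.3, it sends $\hat\mu$ to a measure bounded by $\Pi_K+e^{-D/4}\varrho_0\le(1+\eta)\Pi_K$. Data processing therefore yields
$$\operatorname{KL}(\nu'|\Pi_K)\le\tfrac34\operatorname{KL}(\nu|\Pi_K)+C\eta.$$

Choose $c_0$ so that $4C\eta\le\varepsilon/2$. Since $\operatorname{KL}(\varrho_0|\Pi_K)\le D/8$, the hypothesis $F_0\le D$ holds in every round. The final relative entropy is at most $\varepsilon/8+\varepsilon/2$. Replacing $\Pi_K$ by $\Pi$ adds at most $2e^{-D/4}\le\varepsilon/4$. Taking marginals gives the KL bound, and Lemma A.3(iii) gives the $W_2$ bound.

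By Proposition 5.3 and Lemma A.4, a round costs at most $CD^{q/(q+1)}\log^2n$ expected queries. Each of $D/d$, $\log n$ and the number of rounds is at most $C\log(2d/\varepsilon)$. ∎

Call an algorithm *accurate* on a class if, for every member, its output law satisfies $\operatorname{TV}(\mu,\mu^*)\le\frac14$ or $W_2(\mu,\mu^*)\le1$.

**Theorem 5.5 (Lower bound).** Let $\lambda_V=1$ and $R_V=0$. There are constants $c_q,C_q>0$ such that the following holds for all large $d$.

(i) If $q>1$, every algorithm accurate on (V) with $C_V=C_q$ makes at least $c_qd^{\theta(q)}$ expected queries on some member of the class.

(ii) If $q\ge1$, every algorithm accurate on (G) with $A_V=5$ makes at least $c_qd^{q/(q+1)}$ expected queries on some member of the class.

The proof is in Section 6. Note that $\theta(q)=q/(q+1)$ exactly when $q^2-4q-1\ge0$. With Pinsker's inequality, the two theorems give the following.

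**Corollary 5.6.** Consider (V) with $q\ge2+\sqrt5$ and $C_V\ge C_q$, or (G) with $q\ge1$ and $A_V\ge5$. Let $\lambda_V\le1$, $R_V\ge0$ and $\varepsilon\le\frac18$. For large $d$, the optimal worst-case expected number of queries for error $\varepsilon$ in $\operatorname{KL}$, $\operatorname{TV}$ or $W_2$ lies between
$$c\,d^{\frac q{q+1}}\qquad\text{and}\qquad C\,d^{\frac q{q+1}}\log^4(2d/\varepsilon).$$

**Remark 5.7 (The remaining range).** Assume (V) with $R_V=0$, and let $S=C\sqrt d$. Take a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Take a smooth convex $\omega$ that vanishes on $[0,1]$ and has $\omega''=1$ on $[\frac32,\infty)$. The gradient of $V$ is $CS^{q-1}$-Lipschitz on $B(0,3S)$. For a large constant $C'$, the potential
$$\chi(|x|/S)V(x)+C'S^{q+1}\omega(|x|/S)$$
is therefore strongly convex with condition number $\mathcal O(d^{(q-1)/2})$. It equals $V$ on $B(0,S)$, which carries all but a small constant fraction of both Gibbs measures.

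At constant TV error and for $C^2$ potentials, Guo et al. (2026) thus give $d^{(q-1)/2+o(1)}$ queries. This improves on Theorem 5.4 when $q<1+\sqrt2$. A sampler with $\sqrt\kappa(\kappa d)^{o(1)}$ queries would match Theorem 5.5(i) in the whole remaining range.

## 6 Example: a hard potential hidden in a shell

Let $p=q+1$, and let $\zeta$ be the law on $\mathbb R$ with density proportional to $e^{-s^2/2-|s|^p}$. Put $B_q=2-2\log\zeta([4,\infty))$. For a small constant $c_1\le1$, take $m=\lfloor c_1d^{\theta(q)}\rfloor$ in case (i) of Theorem 5.5 and $m=\lfloor c_1d^{q/p}\rfloor$ in case (ii). In both cases $m\to\infty$ and $m/d\to0$. Write $x=(v,y)\in\mathbb R^{d-m}\times\mathbb R^m$.

The hidden data are uniform signs $s_1,\dots,s_m$ and shifts $b_1,\dots,b_m\sim\mathrm{Exp}(1)$, all independent. Define
$$\ell_i(y)=s_iy_i-b_i,\qquad f(y)=\max_{w}\Big\{\sum_iw_i\ell_i(y)-\frac{|w|^2}{2m}\Big\},$$
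where $w$ ranges over probability vectors. The function $f$ is convex. Its gradient is $(s_iw_i)_i$ for the optimal $w$, and this gradient is $m$-Lipschitz. Also
$$\max_i\ell_i-\tfrac12\le f\le\max_i\ell_i.\tag{3}$$
The optimal weights have the form $w_i=m(\ell_i-\lambda)_+\le1$. So only indices within $1/m$ of the maximum receive weight.

Put $\rho=\frac12\sqrt{d-m-1}$, $\beta=\rho^2/20$ and $\psi(u)=\max_{0\le\alpha\le1}(\alpha u-\beta\alpha^2/2)$. Then $\psi=0$ on $(-\infty,0]$, $\psi(u)=u-\beta/2$ for $u\ge\beta$, and $\psi'\in[0,1]$ is $1/\beta$-Lipschitz. The hard potential is
$$V(v,y)=2|v|^2+\tfrac12|y|^2+2\|y\|_p^p+\psi(\Delta(v,y)),$$
where
$$\Delta(v,y)=4\beta-\tfrac32(|v|-\rho)^2-\|y\|_p^p+B_q\,m f(y).$$
The next three lemmas hold for large $d$ and are proved in Appendix B.

**Lemma 6.1 (Admissibility).** The potential $V$ is $C^1$ and $1$-strongly convex, with $V(0)=\min V=0$. It satisfies (G) with $A_V=5$. In case (i) it satisfies (V) with $C_V=C_q$. Moreover,
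$$\Delta(v,y)\ge0\quad\Longrightarrow\quad\rho/2\le|v|\le3\rho/2\ \text{ and }\ \|y\|_p^p\le d.\tag{4}$$

**Lemma 6.2 (A sample reveals most signs).** Draw the hidden data and then $(v,y)\sim\mu^*$. For every $i$, $\mathbb P(s_iy_i<-1)\ge0.85$.

**Lemma 6.3 (A query reveals few signs).** Suppose an algorithm makes $Q$ queries and outputs $(\hat v,\hat y)$. Averaging also over the hidden data,
$$\sum_{i=1}^m\mathbb P(s_i\hat y_i<0)\le\frac m2+C\,\mathbb EQ.$$

*Proof of Theorem 5.5.* By Lemma 6.1, the algorithm is accurate for every value of the hidden data. Couple its output optimally with an exact sample. The expected number of indices with $|\hat y_i-y_i|>1$ is at most $m/4$ under the TV guarantee, and at most $1\le m/4$ under the $W_2$ guarantee. Lemma 6.2 then gives $\sum_i\mathbb P(s_i\hat y_i<0)\ge0.6\,m$. By Lemma 6.3, $\mathbb EQ\ge m/(10C)$. ∎

### Conclusion

Super-quadratic growth has a polynomial price in the dimension, but this price stays below $d$. For $q\ge2+\sqrt5$, the exponent $(q+1)/2$ of IPLA can be lowered to $q/(q+1)$ and no further.

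# Appendix

## A Auxiliary results

We use three published facts.

**(F1)** (Föllmer 1985.) Let $x$ be fixed, let $Y$ have a finite second moment, and let $\overline Z$ be an independent standard Gaussian. Put $X_s=(1-s)x+sY+h\sqrt{s(1-s)}\,\overline Z$. If the right side is finite, then
$$\int_0^1\mathbb E\Big|\mathbb E\Big[\frac{Y-X_s}{1-s}\,\Big|\,X_s\Big]\Big|^2ds=2h^2\operatorname{KL}\big(\operatorname{Law}Y\,|\,\mathcal N(x,h^2\mathrm{Id})\big).$$

**(F2)** (Fradelizi et al. 2016.) If $Y$ has a log-concave density $e^{-W}$ on $\mathbb R^j$, then $\mathbb EW(Y)\le\inf W+j$. Moreover, $\mathbb Ee^{\alpha(W(Y)-\mathbb EW(Y))}\le e^{j\alpha^2}$ for $|\alpha|\le\frac12$.

**(F3)** (Milman 2010, with Otto and Villani 2000 and Bobkov et al. 2001.) Let $\pi$ have a log-concave density. Suppose that for every $1$-Lipschitz $u$ there is a number $a$ with $\pi(|u-a|>s)\le Ce^{-cs^2}$ for all $s>0$. Then $W_2^2(\cdot,\pi)\le C'\operatorname{KL}(\cdot|\pi)$, where $C'$ depends only on $c$ and $C$.

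The first lemma is a known inequality from entropic transport; see Chizat et al. (2020). We prove it in the generality we need.

**Lemma A.1.** Let $X,Y$ be random vectors in $\mathbb R^j$ with finite second moments and finite $\mathsf H(X,Y)$. For every $h>0$,
$$W_2^2(\operatorname{Law}X,\operatorname{Law}Y)\le\mathbb E|X-Y|^2+h^2\big[j\log(2\pi h^2)-2\mathsf H(X|Y)+\mathsf H(X)-\mathsf H(Y)\big].$$

*Proof.* Put $X_s=(1-s)X+sY+h\sqrt{s(1-s)}\,\overline Z$. Its law solves the continuity equation with velocity $u_s=\mathbb E[\dot X_s|X_s]$. So the left side is at most $\int_0^1\mathbb E|u_s|^2ds$ (Ambrosio et al. 2008, Theorem 8.3.1). We have
$$\dot X_s=\frac12\Big(\frac{Y-X_s}{1-s}-\frac{X-X_s}{s}\Big).$$
By Jensen's inequality,
$$\mathbb E|u_s|^2\le\frac12\mathbb E\Big|\mathbb E\Big[\frac{Y-X_s}{1-s}\Big|X_s,X\Big]\Big|^2+\frac12\mathbb E\Big|\mathbb E\Big[\frac{X-X_s}{s}\Big|X_s,Y\Big]\Big|^2.$$
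Apply (F1) to the first term given $X$, and to the second given $Y$ with time reversed. The integral is at most
$$\mathbb E|X-Y|^2+h^2\big[j\log(2\pi h^2)-\mathsf H(Y|X)-\mathsf H(X|Y)\big].$$
Finally, $\mathsf H(Y|X)=\mathsf H(X|Y)+\mathsf H(Y)-\mathsf H(X)$. ∎

**Lemma A.2.** The kernel $\mathcal K_g$ maps $\mathcal N(hg/2,\mathrm{Id})$ to $\mathcal N(-hg/2,\mathrm{Id})$. If $h|g|\le2$, then for every input $p$,
$$\mathbb P(\text{collision})\le\mathbb EJ\le2h|g|(1+|p|^2).$$

*Proof.* Assume $g\ne0$. Only $s=p\cdot\mathbf n$ changes. Let $\varphi$ be the standard normal density, so that $\varphi(s+a)=e^{-2as}\varphi(s-a)$. For the input density $\varphi(s-a)$, the retained part is $\min\{\varphi(s-a),\varphi(s+a)\}$. The redrawn part is $(\varphi(s+a)-\varphi(s-a))_+$. Their sum is $\varphi(s+a)$.

Direct integration gives $\mathbb E\xi=a/\int_{-a}^a\varphi$, which lies in $[1,2]$ for $a\le1$. At a collision, $s>0$ and $J=s+\xi$. The collision probability is at most $h|g|s_+$. Both inequalities follow. ∎

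**Lemma A.3.** For $C_0$ large:

(i) $\Pi(K)$ and $\hat\Pi(K)$ are at least $1-e^{-D/4}$;

(ii) $B(z_*,r)\subset K$ and $\varrho_0\le e^{D/8}\Pi_K$;

(iii) both $\pi=\mu^*$ and $\pi=\Pi_K$ satisfy $W_2^2(\cdot,\pi)\le C_T\operatorname{KL}(\cdot|\pi)$, with $C_T$ depending only on $\lambda_V$ and $R_V$.

*Proof.* (i) For both measures, the negative log-density is $\sigma t$ plus a constant on the support. By (F2) with $\alpha=\frac12$, the probability of $\sigma t>D$ is at most $e^{(d+1)/4-(D-d-1)/2}\le e^{-D/4}$.

(ii) On the ball, $D/32\le\sigma t\le3D/32$ and $V(x)\le A_V+D/64\le D/32$. So the ball lies in $K$. Since $r\ge1$, its volume is at least $(d+1)^{-(d+1)/2}$. By (2), $\int e^{-V}\le C^d$. Hence
$$\varrho_0/\Pi_K\le e^{3D/32}C^d(d+1)^{(d+1)/2}\le e^{D/8}.$$

(iii) If $s|u|>R_V$, one of the points $x\pm su$ lies outside $B(0,R_V)$. Then (1) and convexity give $(\nabla V(x+su)-\nabla V(x-su))\cdot u\ge\lambda_Vs|u|^2$. Integrating over $s\in[0,1]$,
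$$V(x+u)+V(x-u)-2V(x)\ge\tfrac{\lambda_V}2(|u|^2-R_V^2).$$
By the Prékopa–Leindler inequality, sets $A,A'$ at distance at least $s$ satisfy $\mu^*(A)\mu^*(A')\le e^{-\lambda_V(s^2-4R_V^2)/8}$. So (F3) applies to $\mu^*$.

Next let $\bar t=\mathbb E_\Pi t\in[0,\sigma]$. For $s\le\sigma$, use (F2) with $\alpha=\pm s/(2\sigma)$ and $\Pi_K\le2\Pi$ to get
$$\Pi_K(|t-\bar t|>s)\le4e^{-s^2/4}.$$
For $s>\sigma$ the left side vanishes. A $1$-Lipschitz function $u(x,t)$ differs from $u(x,\bar t)$ by at most $|t-\bar t|$. The latter function concentrates because the $x$-marginal of $\Pi_K$ is at most $2\mu^*$. So (F3) applies to $\Pi_K$. ∎

**Lemma A.4.** From any state, the next collision, or its absence up to step $N$, can be simulated exactly with $C\log^2n$ expected first-order queries.

*Proof.* Consider the collision-free trajectory $z_{j+1}=z_j+hp_j$, $p_{j+1}=p_j-h\sigma\mathbf e$. Its $x$-part moves on a line and its vertical velocity decreases. By convexity of $\hat V$, the numbers $u_j=\nabla\phi(z_j)\cdot p_j$ increase. Also $\phi(z_{j+1})\ge\phi(z_j)+hu_j$. Hence the collision probabilities
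$$\pi_j=1-\exp\big(-hM\mathbf 1_{\{\phi(z_j)>0\}}(u_j)_+\big)$$
are nondecreasing. Each costs one query.

Round $\pi_j$ up to the nearest element $\bar\pi_j$ of $\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$. By monotonicity, $\mathcal O(\log n)$ binary searches determine all $\bar\pi_j$. Mark indices independently with probabilities $\bar\pi_j$. Query the marked indices in order, accept each with probability $\pi_j/\bar\pi_j$, and stop at the first acceptance. This has the correct law. Since $\bar\pi_j\le2\pi_j+1/n$, the expected number of marks queried is at most
$$\sum_j\mathbb P(\text{no collision before }j)\,(2\pi_j+1/n)\le3.\qquad∎$$

## B Proofs of main results of the paper

*Proof of Proposition 5.1.* For $\alpha\ge2$,
$$\int_{\mathbb R}e^{-\sigma t-\alpha\phi(x,t)_+}\,dt=\frac{\alpha}{\alpha-1}\,\frac{e^{-\hat V(x)}}{\sigma}.$$
So the law proportional to $e^{-\sigma t-\alpha\phi_+}$ has $x$-marginal $\hat\mu$. Comparing $\operatorname{Law}Z_k$ with it and using Lemma A.3(i), we get
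$$0\le\operatorname{KL}(\operatorname{Law}X_k|\hat\mu)\le F_k+\frac\alpha M\mathbb EU(Z_k)+\frac2\alpha+2e^{-D/4}.\tag{5}$$

Define $\mathcal F_k=F_k+I_k+\mathbb EU(Z_k)$. Up to a constant independent of $k$, it equals
$$\mathbb E\big[\sigma t_k+U(Z_k)+\tfrac12|P_k|^2\big]-\mathsf H(Z_k,P_k).$$
Taking $\alpha=2$ in (5) gives the first inequality below. The second is the Donsker–Varadhan inequality for the function $|p|^2/4$:
$$I_k+\tfrac12\mathbb EU(Z_k)\le\mathcal F_k+2,\qquad\mathbb E|P_k|^2\le4I_k+2(d+1).\tag{6}$$

Write $g=g(Z_{k+1})$, $P'=P_k-h\sigma\mathbf e$ and $P_{k+1}=P'-J\mathbf n$. The map $(Z_k,P_k)\mapsto(Z_{k+1},P')$ preserves volume. Lemma A.2 and data processing, conditionally on $Z_{k+1}$, give
$$\tfrac12\mathbb E|P_{k+1}+\tfrac h2g|^2-\mathsf H(Z_{k+1},P_{k+1})\le\tfrac12\mathbb E|P'-\tfrac h2g|^2-\mathsf H(Z_k,P_k).$$
All second moments are finite, so this also shows inductively that all entropies are finite. Expand the squares and use
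$$\begin{aligned}\tfrac12|P'|^2&=\tfrac12|P_k|^2-\sigma(t_{k+1}-t_k)+\tfrac12h^2\sigma^2,\\ -\tfrac h2g\cdot(P'+P_{k+1})&=-hg\cdot P_k+h^2\sigma\,g\cdot\mathbf e+\tfrac h2|g|J.\end{aligned}$$
Here $g\cdot\mathbf e\le0$, and convexity gives $U(Z_{k+1})-hg\cdot P_k\le U(Z_k)$. Since $h\sigma\le h\Gamma\le1$, Lemma A.2 yields
$$\mathcal F_{k+1}\le\mathcal F_k+4h^2\Gamma^2(1+\mathbb E|P_k|^2).\tag{7}$$

We have $\mathcal F_0=F_0\le D$. Suppose $\mathcal F_j\le F_0+\eta$ for all $j\le k<n$. Then (6) gives $\mathbb E|P_j|^2\le CD$, and (7) gives
$$\mathcal F_{k+1}\le F_0+CT^2\Gamma^2D/n\le F_0+\eta$$
for $C_0$ large. By induction this holds up to step $n$, which proves (ii).

Now (6) bounds $\mathbb E|P_k|^2$ and $\mathbb EU(Z_k)$ by $CD$. Then (ii) and (5) bound $|F_k|$. Since $K\subset B(0,C\sqrt D)$ and $Z_k=Z_0+h\sum_{j<k}P_j$, we also get $\mathbb E|Z_k|^2\le CD$. This proves (i). For (iii), take $\alpha=1/\eta$ in (5). ∎

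*Proof of Proposition 5.2.* Put $w_k=W_2^2(\operatorname{Law}Z_k,\Pi_K)$ and $S_k=\mathsf H(Z_k)-\mathsf H(\Pi_K)$. Fix $k$, and let $Y\sim\Pi_K$ be the image of $Z_k$ under the optimal transport map. Then
$$F_k=\sigma\,\mathbb E[\mathbf e\cdot(Z_k-Y)]-S_k.\tag{8}$$
In particular, $|S_k|\le CD$ by Proposition 5.1(i).

Since $Y$ is a function of $Z_k$,
$$\mathsf H(Z_{k+1}|Y)\ge\mathsf H(Z_{k+1}|Z_k)=\mathsf H(P_k|Z_k)+(d+1)\log h.$$
Also $2I_k=\mathbb E|P_k|^2-2\mathsf H(P_k|Z_k)+(d+1)\log2\pi$. Lemma A.1 for the pair $(Z_{k+1},Y)$ therefore gives
$$w_{k+1}\le w_k+2h\,\mathbb E[(Z_k-Y)\cdot P_k]+h^2(2I_k+S_{k+1}).\tag{9}$$
For $k\ge1$, repeat the argument for $Z_{k-1}=Z_k-hP_{k-1}$ with the same $Y$. Volume preservation gives $\mathsf H(P_{k-1}|Z_k)=\mathsf H(P_{k-1}|Z_{k-1})+S_{k-1}-S_k$. Hence
$$w_{k-1}\le w_k-2h\,\mathbb E[(Z_k-Y)\cdot P_{k-1}]+h^2(2I_{k-1}+2S_k-S_{k-1}).\tag{10}$$

We have $P_k-P_{k-1}=-h\sigma\mathbf e-J_k\mathbf n_k$. At a collision, $\phi(Z_k)>0\ge\phi(Y)$, so convexity gives $\mathbf n_k\cdot(Z_k-Y)\ge0$. Thus collisions contribute a nonpositive term, whatever their size. Adding (9) and (10) and using (8),
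$$\frac{w_{k+1}-2w_k+w_{k-1}}{h^2}\le2I_k+2I_{k-1}-2F_k+S_{k+1}-S_{k-1}.$$
Since $P_0$ is centered and independent of $Z_0$, (9) gives $w_1-w_0\le CDh^2$. Sum over $k=1,\dots,j$. The entropy terms telescope, $I_0=0$, $I_j\ge0$, and $I_k\le F_0+\eta-F_k$. So for $0\le j<n$,
$$\frac{w_{j+1}-w_j}{h^2}\le CD+\sum_{k=1}^j(4F_0+4\eta-6F_k).$$
Sum over $j$ and use $w_n\ge0$:
$$6\sum_{k=1}^{n-1}(n-k)F_k\le2n(n-1)(F_0+\eta)+\frac{w_0}{h^2}+CDn.$$
Divide by $3n(n-1)$. The claim follows from $h^2n(n-1)\ge T^2/2$ and $D/n\le\eta$. ∎

*Proof of Proposition 5.3.* At a collision, $\phi(Z_k)>0\ge\phi(z_*+r\mathbf n_k)$ by Lemma A.3(ii). Convexity gives $\mathbf n_k\cdot(Z_k-z_*)\ge r$. Therefore
$$(Z_k-z_*)\cdot P_k-(Z_{k-1}-z_*)\cdot P_{k-1}\le h|P_{k-1}|^2+h\sigma|Z_k-z_*|-rJ_k.$$
Sum over $k\le n$ and take expectations. Proposition 5.1(i) gives $r\sum_k\mathbb EJ_k\le CD$. By Lemma A.2, the expected number of collisions is at most $CD/r\le CD^{q/(q+1)}$. ∎

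*Proof of Lemma 6.1.* By the definition of $\psi$, $V$ is the maximum over $\alpha\in[0,1]$ of
$$(2-\tfrac32\alpha)|v|^2+3\alpha\rho|v|+\tfrac12|y|^2+(2-\alpha)\|y\|_p^p+\alpha B_qmf(y)+\mathrm{const}(\alpha).$$
Each of these functions is $1$-strongly convex, hence so is $V$.

For large $d$ we have $\beta\ge d/100$. By (3), $f(y)\le\|y\|_\infty$. Young's inequality gives, for $c_1$ small,
$$B_qmf(y)\le\tfrac12\|y\|_p^p+Cm^{p/q}\le\tfrac12\|y\|_p^p+\beta.$$
Consequently
$$\Delta\le\tfrac14\rho^2-\tfrac32(|v|-\rho)^2-\tfrac12\|y\|_p^p.$$
This implies (4) and $0\le\psi(\Delta)\le|v|^2$. So $V(0)=\min V=0$ and $V\le3|x|^2+2|x|^p\le5(1+|x|^p)$. The term $\psi(\Delta)$ vanishes for $|v|<\rho/2$, so $\nabla V$ exists and is locally Lipschitz.

Where $\Delta<0$, we have $\|\nabla^2V\|\le C(1+|y|^{q-1})$. Where $\Delta\ge0$, the Hessian of $\psi(\Delta)$ has norm at most $\|\nabla^2\Delta\|+|\nabla\Delta|^2/\beta$ almost everywhere. There, by (4),
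$$\|\nabla^2\Delta\|\le C(1+|y|^{q-1}+m^2),$$
$$|\nabla\Delta|^2\le C\big(d+m^2+\|y\|_\infty^{q-1}\|y\|_p^p\big)\le Cd\,(1+|y|^{q-1}+m^2).$$
In case (i), $m^2\le d^{(q-1)/2}\le C|v|^{q-1}$ on this region. Hence $\|\nabla^2V(x)\|\le C(1+|x|^{q-1})$ almost everywhere. This bounds the local Lipschitz constant of $\nabla V$, and integration along segments gives (V). ∎

*Proof of Lemma 6.2.* Replace $\psi(\Delta)$ in $V$ by $\Delta-\beta/2$. The result is
$$\bar V=\tfrac12|v|^2+3\rho|v|+\tfrac12|y|^2+\|y\|_p^p+B_qmf(y)+\mathrm{const}.$$
We have $\bar V\le V$, with equality on $\{\Delta\ge\beta\}$. So on this set $\mu^*$ dominates $\bar\mu\propto e^{-\bar V}$. It suffices to bound the probability of $\{\Delta\ge\beta,\ s_iy_i<-1\}$ from below under $\bar\mu$.

Under $\bar\mu$, the radius $|v|$ has density proportional to $e^{-\Phi}$, where $\Phi(u)=u^2/2+3\rho u-4\rho^2\log u$. Since $\Phi'(\rho)=0$ and $\Phi''\ge1$, integration by parts gives $\mathbb E(|v|-\rho)^2\le1$.

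A maximum is at least an average, so (3) gives
$$-B_qmf(y)\le B_q\Big(\|y\|_1+\sum_jb_j+\frac m2\Big)\le\tfrac12|y|^2+\Lambda,\qquad\Lambda:=C\Big(m+\sum_jb_j\Big).$$
Also $y\cdot\nabla f(y)\ge f(y)-f(0)\ge f(y)$. Integration by parts in $y$ now yields
$$m=\mathbb E_{\bar\mu}\big[|y|^2+p\|y\|_p^p+B_qm\,y\cdot\nabla f\big]\ge\mathbb E_{\bar\mu}\big[\tfrac12|y|^2+\|y\|_p^p\big]-\Lambda.$$
Hence $4\beta-\Delta$ is bounded by the nonnegative variable $\frac32(|v|-\rho)^2+\frac12|y|^2+\|y\|_p^p+\Lambda$. Its mean, averaged over the hidden data, is at most $Cm$. By Markov's inequality, $\mathbb P(\Delta<\beta)\le Cm/d$.

Under $\bar\mu$, the law of $y$ is proportional to $e^{-B_qmf}\zeta^{\otimes m}$. If $\max_j\ell_j\ge-3$, then $f\ge-3.5$. If $s_jy_j\le-4$ for all $j$, then $f\le-4$. Therefore
$$\bar\mu\big(\max_j\ell_j\ge-3\big)\le e^{-B_qm/2}\,\zeta([4,\infty))^{-m}=e^{-m}.$$
Finally, $\ell_i<-3$ and $b_i\le2$ imply $s_iy_i<-1$. The required probability is thus at least $1-e^{-2}-e^{-m}-Cm/d$, which exceeds $0.85$ for large $d$. ∎

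*Proof of Lemma 6.3.* Fix the internal randomness of the algorithm. We maintain a set $\mathcal J$ of disclosed indices, initially empty. At a query $((v^0,y^0),\tau)$, let $i^*$ maximize $\ell_i(y^0)$ among the hidden indices, if any remain. Disclose $(s_i,b_i)$ for every hidden $i$ with
$$\ell_i(y^0)\ge\ell_{i^*}(y^0)-\delta,\qquad\delta:=(1+2C_1)/m,$$
and add these indices to $\mathcal J$. The constant $C_1$ is fixed in Step 1.

**Step 1. The disclosed data determine the answer.** Define $f_{\mathcal J}$ and $V_{\mathcal J}$ by allowing only weights supported on $\mathcal J$. Then $V_{\mathcal J}\le V$, and $V_{\mathcal J}$ is convex and $C^1$ by the proof of Lemma 6.1. Let $x=(v,y)$ be the true proximal point, so that $x+\tau\nabla V(x)=(v^0,y^0)$. We claim that $V_{\mathcal J}(x)=V(x)$.

If $\Delta(x)\le0$, both $\psi$-terms vanish. Otherwise (4) gives $\|y\|_\infty\le d^{1/p}$, so
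$$|\partial_{y_i}V(x)|\le|y_i|+2p|y_i|^q+B_qm\le C_1d^{q/p}.$$
Since $\tau\le d^{-2q/p}$, we get $\|y-y^0\|_\infty\le C_1/m$. Every index still hidden then satisfies $\ell_i(y)<\ell_{i^*}(y)-1/m$, and so receives no weight in $f(y)$. This proves the claim.

The nonnegative function $V-V_{\mathcal J}$ vanishes at $x$, so the gradients agree there too. Hence $x$ is also the proximal point of $V_{\mathcal J}$, and the entire answer can be computed from $V_{\mathcal J}$.

**Step 2. Each query discloses few indices.** Condition on all past disclosures. They determine the next query. The remaining information is that, for each hidden $i$ and each past query $y^0$, the number $s_iy_i^0-b_i$ lies below a known level. This is a product condition. So the hidden pairs remain independent, and given $s_i$, the variable $b_i$ is a constant plus an $\mathrm{Exp}(1)$ variable.

At the next query, the distribution function $\Phi_i$ of a hidden $\ell_i$ is therefore a mixture of two functions of the form $u\mapsto\min\{1,e^{u-u_0}\}$. It follows that $\Phi_i(u-\delta)\ge e^{-\delta}\Phi_i(u)$. Given $i^*$ and $\ell_{i^*}=u$, each other hidden index is disclosed with probability $1-\Phi_i(u-\delta)/\Phi_i(u)\le\delta$. A query thus discloses at most $2+2C_1$ indices in conditional expectation. Summing over queries, the final set satisfies
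$$\mathbb E|\mathcal J|\le(2+2C_1)\,\mathbb EQ.$$

**Step 3. Hidden signs cannot be guessed.** Fix $i$ and run the same procedure with index $i$ deleted. Give this run the output $0$ if it does not stop. Its output is independent of $s_i$. If $i$ is never disclosed in the true run, then by Step 1 the two runs coincide. Hence
$$\mathbb P(s_i\hat y_i<0)\le\tfrac12+\mathbb P(i\in\mathcal J).$$
Sum over $i$ and apply Step 2. ∎
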